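# The asymptotic worst case of the polynomial improved primal simplex

Claude

*Autonomous unpublished manuscript*

**Abstract:** Emine, Soumis and El Hallaoui modified the complementary problem of the improved primal simplex (IPS) so that an $\epsilon$-optimal solution is reached after $O(\epsilon^{-2}\ln\rho)$ calls. Here $\rho$ bounds the ratio of the initial cost to the optimal cost. We determine the worst case of their algorithm on bounded linear programs with nonnegative costs and positive optimal value. For fixed $\rho\ge2$ and $\epsilon\to0$, it is
$$(1+o(1))\,\epsilon^{-1}\ln(\rho/\epsilon).$$
The main part is the lower bound. Any fixed fraction of this number is attained on programs with $O(\ln(1/\epsilon))$ rows and encoding length polynomial in $\ln(1/\epsilon)$, by a run that meets no tie and no degenerate solution. The same bounds describe a wide range of other thresholds between large and small variables.

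**Keywords:** Linear programming, improved primal simplex, steepest edge, lower bounds

## 1 Introduction

We work with a linear program in standard form,
$$(\mathcal{LP}):\qquad \min\{c^Tx : Ax=b,\ x\ge0\},$$
with $m$ linearly independent rows and $n$ columns. Throughout, the feasible set is nonempty and bounded, $c\ge0$, and $x^*$ is an optimal basic solution with $c^Tx^*>0$. A feasible $x$ is *$\epsilon$-optimal* if $c^Tx-c^Tx^*\le\epsilon\,c^Tx$. The initial basic solution $x_0$ satisfies $c^Tx_0\le\rho\,c^Tx^*$, where $\rho\ge2$.

IPS (Elhallaoui et al., 2011) alternates between a reduced problem and a complementary problem that supplies descent directions. In the variant of Emine et al. (2021), a threshold separates the large basic variables from the small ones, and a direction is penalized for decreasing the small ones. Their Proposition 3 shows that, until an $\epsilon$-optimal solution is found, each direction multiplies the cost by at most $1-\epsilon^2$. This gives $O(\epsilon^{-2}\ln\rho)$ iterations. We ask how far that bound can be lowered. Two lines of earlier work bear on the question.

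### 1.1 Geometric decrease: the known upper bounds

Minimum ratio canceling removes a fixed fraction of the optimality gap at each step (McCormick and Shioura, 2000). Kitahara and Mizuno (2013) proved a similar fact for Dantzig's rule: if the positive entries of all basic feasible solutions lie in $[\delta,\Delta]$, a nondegenerate pivot removes at least a fraction $\delta/(m\Delta)$ of the gap. Tano et al. (2019) adapted this analysis to steepest edge rules. Such arguments yield a product of three factors: the number of rows, a measure of the scale of the variables, and the logarithm of the required gap reduction.

### 1.2 Long paths: the known lower bounds

The example of Klee and Minty (1972) was extended to the steepest edge rule by Goldfarb and Sit (1979), and to every norm by Black (2024). These results concern the dependence on the dimension. To defeat the algorithm of Emine et al. in the same way, one must also keep the relevant variables above its threshold.

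The closest example is the cube of Kitahara and Mizuno (2011), on which Dantzig's rule can make $\Delta/\delta=2^m-1$ pivots. It realizes only the second of the three factors. Its variables stay above the threshold only if $\Delta/\delta<1/(m\epsilon)$, which limits the resulting bound to order $1/(\epsilon\ln(1/\epsilon))$. This is a squared logarithm below the true answer. A gap of the same form appears in the bounds of Qiao and Yao (2026) for Dantzig's rule on discounted games.

### 1.3 Contribution and organization of the paper

We give the threshold its own parameter $\theta$. The algorithm of Emine et al. is the case $\theta=\epsilon$. Put
$$\ell:=\ln(\rho/\epsilon).$$
A short argument shows that $\lceil\ell/\theta\rceil$ iterations suffice. Our main result, Proposition 4, shows that this bound is asymptotically attained, including its leading constant $1$, whenever $\ell$ is large and $\ln(\ell/\theta)\ll m\ll1/\theta$. Thus all three factors are needed simultaneously. For $\theta=\epsilon$, the number of iterations can be exponential in the number of rows.

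Section 2 recalls the algorithm and Section 3 defines the programs. Section 4 proves the upper bound and analyzes the run on these programs. Section 5 chooses the parameters. The example of Section 6 shows that, for the same partition of the variables, no other weights improve the one-step guarantee $1-\epsilon^2$ to leading order.

## 2 Improved Primal Simplex framework

### 2.1 Reduced problem

Fix $0<\theta<1/m$. Let $\Delta$ be the largest value of any variable on the feasible set. At a basic solution $x$ with basis $\mathcal B$ and reduced costs $\bar c$, define
$$\lambda_j:=\|A_{\mathcal B}^{-1}A_j\|_\infty,\qquad \Lambda:=\max_j\lambda_j,\qquad \mu:=\frac{m\Delta\Lambda\theta}{1-m\theta}.$$
The large and the small variables are indexed by
$$\mathcal S:=\{j:x_j>\mu\},\qquad \mathcal R:=\{j:0<x_j\le\mu\}.$$
A column is *compatible* if it lies in the span of $A_{\mathcal S}$, and $\mathcal L$ indexes the other columns. The reduced problem pivots on compatible columns of negative reduced cost. As in Lemma 1 of Emine et al., no such column remains when the complementary problem is called.

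### 2.2 Complementary problem

With $\gamma_j:=\mu/x_j$ for $j\in\mathcal R$, the complementary problem is
$$(\mathcal{NCLP}):\qquad
\begin{aligned}
z:=\min\ &-c_{\mathcal S}^Tu-c_{\mathcal R}^Tw+c_{\mathcal L}^Tv\\
&-A_{\mathcal S}u-A_{\mathcal R}w+A_{\mathcal L}v=0,\\
&\lambda_{\mathcal L}^Tv+\gamma^Tw\le1,\qquad v,w\ge0.
\end{aligned}$$
The algorithm stops if $\mu|z|\le\theta\epsilon\,c^Tx$. Otherwise it makes an *iteration*: it takes the longest feasible step along an optimal direction and, if necessary, recovers a basic solution of no greater cost. We call this algorithm IPS($\theta$).

Here $\mathcal R\subseteq\mathcal L$, so small variables may increase, as they do in the proofs of Emine et al. Our lower bounds are unchanged if $\mathcal L$ and the maximum defining $\Lambda$ are restricted to nonbasic columns.

## 3 New family of linear programs

The construction uses positive integers $J\ge2$, $M$, $P$ and $q$, with $q\equiv2\pmod4$. Set
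$$K:=2J,\qquad r:=1-\frac1K,\qquad \delta:=\frac1{M(J+4)}.$$
All variables are nonnegative. They form three kinds of components:

- *Selectors* carry the cost and account for almost all rows.
- *Gauges* enlarge the weights $\lambda_j$ of columns that would let a selector skip ahead.
- Two *counters* cut each move of a selector into steps, almost all of length $\delta$.

**Selectors.** Selector $i\in\{0,\dots,q-1\}$ has one variable $p_{i,a}$ for each *level* $a\in\{0,\dots,P\}$, and the row
$$\sum_a p_{i,a}=1.$$
The cost of $p_{i,a}$ is $Kg_{i,a}$, where
$$g_{i,a}:=\Big(1-\frac{i}{qK}\Big)r^a.$$
*Move $(a,i)$* takes selector $i$ from level $a$ to level $a+1$ and saves $g_{i,a}$. These savings decrease strictly in the lexicographic order of $(a,i)$.

**Gauges.** Let $\mathcal Z$ consist of the nonempty subsets of $\{0,\dots,P\}$ obtained by prescribing a residue modulo $2K+4$ and the value of one of the $\lceil\log_2(P+1)\rceil$ binary digits. Then $|\mathcal Z|\le(4K+8)\lceil\log_2(P+1)\rceil$. For $Z\in\mathcal Z$ and integer $a$, let
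$$\psi_Z(a):=\min\{K+2,\ \operatorname{dist}(a,Z)\},$$
$$\psi_{Z,i}(a):=\begin{cases}\psi_Z(a),&i<q-1,\\ \min\{\psi_Z(a),\psi_Z(a+1)\},&i=q-1.\end{cases}$$
Using distances to subsets as coordinates is a standard device in metric embeddings (Bourgain, 1985). Gauge $Z$ has two variables and two rows:
$$f_Z=\delta+\sum_i(-1)^i\sum_a\psi_{Z,i}(a)\,p_{i,a},\qquad f_Z+f'_Z=1+2\delta. \tag{1}$$

**Counters.** Choose $h$ with $2^{h-1}\le M+1<2^h$. Put $W_0:=J\delta$ and $W_k:=2W_{k-1}+4\delta$. The counter polytope $\mathcal K$ has variables $\xi_0,\dots,\xi_J$ and $\alpha_k,\beta_k$ for $1\le k\le h$. With the abbreviations
$$t_0:=\sum_j j\,\xi_j,\qquad t_k:=t_{k-1}+2\alpha_k,$$
its $h+1$ rows are
$$\sum_j\xi_j=\delta,\qquad \alpha_k+\beta_k=\frac{W_k}2-t_{k-1}\quad(1\le k\le h). \tag{2}$$
We call $t:=t_h$ the *position* of the counter, and define the linear function
$$\phi:=\delta\sum_j j^2\xi_j+2\sum_kW_k\alpha_k .$$
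This is essentially the cube of Kitahara and Mizuno (2011), with a simplex in place of its first coordinate. The pair $(t,\phi)$ will map its vertices to a parabola. Projections that preserve exponentially many vertices go back to Murty (1980); see Bach et al. (2025) for projections to a parabola.

We take two copies of $\mathcal K$, indexed by $e\in\{0,1\}$. With $t_*:=(J+2)\delta$, they are coupled to the selectors by
$$t^{(e)}=t_*+\sum_{i\equiv e\ (\mathrm{mod}\ 2)}(-1)^{\lfloor i/2\rfloor}\sum_{a\text{ odd}}p_{i,a}. \tag{3}$$

**The program.** For constants $D>0$ and $\tau>0$, let $(\mathcal{LP}_0)$ have all the rows above and the cost
$$c^Tx:=D\sum_ap_{0,a}+K\sum_{i,a}g_{i,a}\,p_{i,a}+\tau\big(\phi^{(0)}+\phi^{(1)}\big).$$
The program $(\mathcal{LP}_1)$ has one more variable $\omega$, of cost zero, and the row
$$\omega=\sigma\,c^Tx, \tag{4}$$
where $\sigma>0$. This row will make every improving column incompatible. To reach a prescribed number $m$ of rows, we may also add rows that each fix a new variable of cost zero at $1$.

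We choose first $\tau$ and then $\sigma$ sufficiently small.

## 4 Theoretical results

We start with the upper bound. It combines the estimates in Propositions 1 and 2 of Emine et al. in the manner described in Section 1.1.

**Proposition 1** *Each iteration of IPS($\theta$) multiplies $c^Tx-c^Tx^*$ by at most $1-\theta$. An $\epsilon$-optimal solution is reached within $\lceil\ell/\theta\rceil$ iterations. The algorithm stops within $\lceil\ell/\theta\rceil+1/\theta$ iterations, and only at an $\epsilon$-optimal solution.*

**Proof.** Let $(u,v,w)$ be feasible for $(\mathcal{NCLP})$. Then $u=(A_{\mathcal B}^{-1}A)_{\mathcal S,\mathcal L}\,v$, so $|u_j|\le\lambda_{\mathcal L}^Tv\le1$ for $j\in\mathcal S$. Also $w_j\le x_j/\mu$ for $j\in\mathcal R$. A step of length $\mu$ is therefore feasible, and an iteration saves at least $\mu|z|$.

By duality, there is a vector $\tilde c=c-A^T\pi$ with
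$$\tilde c_{\mathcal S}=0,\qquad \tilde c_{\mathcal L}\ge-|z|\lambda_{\mathcal L},\qquad \tilde c_{\mathcal R}\le|z|\gamma .$$
On compatible columns, $\tilde c_j=\bar c_j\ge0$. Since $x^*$ has at most $m$ positive entries,
$$c^Tx-c^Tx^*=\tilde c^Tx-\tilde c^Tx^*\le|z|\,(m\mu+m\Delta\Lambda)=\frac{\mu|z|}{\theta}.$$
This proves the contraction and the correctness of the stopping test.

After $\lceil\ell/\theta\rceil$ iterations, the gap is at most $e^{-\ell}\rho\,c^Tx^*=\epsilon\,c^Tx^*$. Every further iteration saves more than $\theta\epsilon\,c^Tx^*$. $\square$

We now turn to the programs of Section 3. A dot denotes a rate of change along an edge whose entering variable grows at rate $1$.

**Lemma 1** *The counter polytope has the following properties.*

1. *Every vertex has exactly $h+1$ positive variables and satisfies $\phi=t^2$. No variable exceeds $1+1/M$ on $\mathcal K$.*
2. *Along every edge, $1\le|\dot t|\le J$, and no variable changes faster than $|\dot t|$.*
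3. *Ordered by position, the vertices form a path. It consists of $2^h$ blocks of $J+1$ vertices at spacing $\delta$. Consecutive blocks are joined by an edge, called a link, along which $t$ changes by $4\delta$.*
4. *At the vertices and at the midpoints of links, all positive variables are at least $\delta$.*

**Proof.** By induction, $0\le t_k\le W_k$ and $\alpha_k+\beta_k\ge2\delta$. Thus each of the $h+1$ groups of variables in (2) contains a positive variable, and the vertices are the points with exactly one in each group.

At a vertex, either $\alpha_k=0$ and $t_k=t_{k-1}$, or $\beta_k=0$ and $t_k=W_k-t_{k-1}$. In both cases $t_k^2-t_{k-1}^2=2W_k\alpha_k$. Together with $t_0^2=\delta\sum_jj^2\xi_j$, this gives $\phi=t^2$. Every variable is at most
$$W_h/2<2^{h-1}(J+4)\delta\le1+1/M.$$

An edge exchanges two variables of one group. Exchanging $\xi_j$ and $\xi_{j'}$ gives $|\dot t_0|=|j-j'|$, and exchanging $\alpha_k$ and $\beta_k$ gives $|\dot t_k|=2$. Earlier groups do not move. In each later group $k'$, the positive variable changes at rate $-\dot t_{k'-1}$, and $|\dot t_{k'}|=|\dot t_{k'-1}|$. This proves part 2.

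The first group alone gives one block, running from $0$ to $W_0$. The path up to group $k$ follows the path up to group $k-1$ with $\alpha_k=0$. It then exchanges $\beta_k$ for $\alpha_k$ while $t_{k-1}=W_{k-1}$, and follows the earlier path backwards with $\beta_k=0$. On the new link, $\alpha_k+\beta_k=2\delta$. Parts 3 and 4 follow by induction. $\square$

The first link has its midpoint at position $t_*$, and link number $M+1$ has its midpoint at $t_*+1$. Between them lie $M(J+1)$ vertices.

**Lemma 2** *The gauges have the following properties.*

1. *If the selectors start at level $0$ and make their moves in lexicographic order, then $f_Z\in\{\delta,1+\delta\}$ before and after every move.*
2. *For $0\le a<a'\le P$, there is $Z\in\mathcal Z$ such that, for every $i$,*
$$\psi_{Z,i}(a)=0,\qquad \psi_{Z,i}(a+1)=1,\qquad \psi_{Z,i}(a')\ge\min\{a'-a,\ K+1\}.$$

**Proof.** Just before move $(a,i)$, the first $q-1$ selectors contribute $\psi_Z(a)$ to the sum in (1) if $i$ is even, and $\psi_Z(a+1)$ if $i$ is odd. The last selector subtracts the smaller of these two integers, which differ by at most $1$. The same computation with $(a,i)=(P,0)$ covers the final state.

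For part 2, take $Z\in\mathcal Z$ containing $a$. Its elements are at least $2K+4$ apart, so $\psi_{Z,i}(a+k)=k$ for $0\le k\le K+1$. This settles the case $a'-a\le K+1$.

Otherwise, at most one integer congruent to $a$ modulo $2K+4$ lies at distance less than $K+2$ from $a'$, and it is not $a$. Choose the binary digit defining $Z$ so that this integer is excluded. Then $\psi_Z(a')=K+2$, and $\psi_{Z,i}(a')\ge K+1$ for all $i$. $\square$

We next define a *route* in the feasible set of $(\mathcal{LP}_0)$. The selectors make their moves in lexicographic order. During move $(a,i)$,
$$p_{i,a}=1-s,\qquad p_{i,a+1}=s,\qquad 0\le s\le1.$$
Because $q/2$ is odd, successive moves of the selectors of one parity change the right-hand side of (3) alternately by $+1$ and $-1$. So counter $i\bmod2$ travels from $t_*$ to $t_*+1$, or back, and we let it follow the path of Lemma 1. The other counter stays at the midpoint of a link.

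The *stops* of a move are its *starting stop*, where $s=0$, and its $M(J+1)$ *inner stops*, where the travelling counter is at a vertex. The end of the route also counts as a stop. We call a counter *idle* when it is at the midpoint of a link, and *active* when it is at a vertex.

**Lemma 3** *Every stop is a nondegenerate basic solution of $(\mathcal{LP}_0)$ whose positive variables are at least $\delta$. Consecutive stops are adjacent.*

**Proof.** At an inner stop, $2\delta\le s\le1-2\delta$. Lemmas 1 and 2 give the bound on the remaining variables.

At a starting stop, and at the end of the route, there is one positive variable per selector, two per gauge and $h+2$ per counter. At an inner stop, the moving selector has one more and the active counter has one fewer. In both cases the total is the number of rows.

These supports determine the solution. An active counter is fixed by (2), and then (3) fixes $s$. The selectors determine the gauges and the position of each idle counter, and a position determines a point on the line through a link.

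Finally, only one new variable becomes positive between a stop and the next. $\square$

The *slope* of a nonbasic column $j$ is $-\bar c_j/\lambda_j$. The following proposition is the central step.

**Proposition 2** *Let $\tau$ be sufficiently small. At every stop except the last, $1\le\Lambda\le K+3$, and the column leading to the next stop is the unique column of largest slope. Its slope is positive.*

**Proof.** Consider a stop of move $(a,i)$ and put $g:=g_{i,a}$. First take $\tau=0$. There are three kinds of entering variable.

*A variable of an idle counter.* The direction is an edge direction of $\mathcal K$ at one end of the link, plus the multiple of the link direction that cancels the change of position. No selector moves. The slope is $0$, and $\lambda_j\le2J=K$ by Lemma 1.

*A variable of the active counter.* The counter follows an edge of $\mathcal K$, and $|\dot s|=|\dot t|$. By Lemma 1 and part 1 of Lemma 2, $\lambda_j=|\dot t|\le J$. The slope is $g$ if $s$ increases and $-g$ otherwise.

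*A selector variable $p_{i',a'}$.* Let $a_0\in\{a,a+1\}$ be the current level of selector $i'$. If this selector has two positive variables, let $a_0$ be the level with the parity of $a'$.

The direction transfers one unit from $p_{i',a_0}$ to $p_{i',a'}$. This changes the right-hand side of one row (3) by $0$ or $\pm1$. If the corresponding counter is idle, it follows along its link, and we put $\nu:=0$. If it is active, it stays fixed, and $s$ compensates by changing at a rate $\nu\in\{-1,0,1\}$. Thus
$$\nu\ne0\quad\Longrightarrow\quad i'\ne i\ \text{ and }\ i'\equiv i\pmod2. \tag{5}$$
The basic variable $p_{i',a_0}$ changes at rate $-1$. The gauges change at rate at most $K+3$, and all other variables at rate at most $1$. Hence $1\le\lambda_j\le K+3$. Moreover,
$$-\bar c_j=G+\nu g,\qquad G:=K\,(g_{i',a_0}-g_{i',a'}).$$

If $a'<a_0$, then $G<0$, so $-\bar c_j<g\le g\lambda_j$.

If $(i',a')=(i,a+1)$, we are at the starting stop and the direction is that of the route. Then $\lambda_j=1$ and the slope is $g$.

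In the remaining case, $G$ is the total saving of $a'-a_0$ moves. None of them precedes $(a,i)$, and at least one comes later. Also $G<Kg_{i',a_0}\le Kg$. Therefore
$$G<g\min\{a'-a_0,\ K\}.$$
Take the gauge $Z$ given by Lemma 2 for $a$ and $a'$. By (5), selectors $i$ and $i'$ have the same sign in (1) whenever $\nu\neq0$. Consequently
$$\lambda_j\ge|\dot f_Z|=\big|\psi_{Z,i'}(a')-(a_0-a)+\nu\big|\ge\min\{a'-a_0,\ K\}+\nu .$$
Again $-\bar c_j<g\lambda_j$.

The largest slope is therefore $g$. At a starting stop, only the route attains it. At an inner stop, it is attained exactly by the edges of the active counter along which $s$ increases.

Now let $\tau>0$ be small. The weights do not change, and the strict inequalities persist. Consider a tied edge of $\mathcal K$, from position $t$ to position $t'$. Since $\phi=t^2$ at the vertices, its slope becomes
$$g-\tau\,\frac{t'^2-t^2}{|t'-t|}=g-2\tau t\operatorname{sign}(t'-t)-\tau|t'-t| .$$
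All tied edges have the same sign of $t'-t$. The unique winner is the edge to the nearest vertex in that direction, which is the edge of the route. $\square$

It remains to pass from slopes to the complementary problem.

**Proposition 3** *Let $(\mathcal{LP}_1)$ have $m<1/\theta$ rows, and suppose that*
$$\frac{m\,(1+1/M)(K+3)\,\theta}{1-m\theta}<\delta. \tag{6}$$
*For sufficiently small $\tau$ and $\sigma$, IPS($\theta$) started at the first stop visits the stops in order, one per iteration, until its stopping test succeeds. The reduced problem makes no pivot, and the direction of each iteration is unique.*

**Proof.** Adding $\omega$ and the padding variables to the basis of a stop gives a nondegenerate basis of $(\mathcal{LP}_1)$. By (4), the tableau entry of a nonbasic column $j$ in the row of $\omega$ is $-\sigma\bar c_j$. Choose $\sigma$ so that $\sigma|\bar c_j|\le\lambda_j$ at every stop and $\omega\le\theta$ on the feasible set. The weights are then those of Proposition 2, and $1\le\Delta\le1+1/M$.

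By (6), we have $\theta\le\mu<\delta$. Lemma 3 shows that $\omega$ is the only small variable. A nonbasic column is thus compatible exactly when $\bar c_j=0$, and the reduced problem makes no pivot.

Let $y>0$ be the largest slope. Consider a solution of $(\mathcal{NCLP})$ with objective value $-H<0$. Then $H=-\sum_j\bar c_jv_j$, where the sum runs over the nonbasic columns in $\mathcal L$. Row (4) gives $w_\omega-v_\omega=\sigma H$. Hence
$$1\ge\sum_j\lambda_jv_j+v_\omega+\gamma_\omega w_\omega\ge H\Big(\frac1y+\gamma_\omega\sigma\Big).$$
The second inequality is an equality exactly when $v_\omega=0$ and only the column of largest slope is used. The unique optimal direction is therefore the edge of the route. The longest step along it ends at the next stop, which is already basic. $\square$

## 5 Worst case of polynomial IPS

We can now state the main result.

**Proposition 4** *For every integer $J\ge9$ there is a constant $C$ with the following property. Let $0<\epsilon\le1/4$, $\rho\ge2$, $0<\theta<1$ and an integer $m$ satisfy*
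$$\ell=\ln\frac\rho\epsilon\ge C,\qquad C\ln\frac\ell\theta\le m\le\frac1{C\theta}.$$
*Then there are a linear program with $m$ rows and at most $Cm\ell$ columns, and a basic solution $x_0$ with $c^Tx_0\le\rho\,c^Tx^*$, from which IPS($\theta$) needs at least*
$$\Big(1-\frac8J\Big)\frac{\ell}{\theta}$$
*iterations to reach an $\epsilon$-optimal solution. For fixed $J$, the encoding length is polynomial in $m$ and $\ell$.*

**Proof.** We take $C$ sufficiently large in terms of $J$.

*Number of levels.* Let $P_0$ be the largest integer with $r^{P_0}\ge12\epsilon/\rho$, and put $P:=P_0+K$. Since $1/K\le-\ln r\le1/(K-1)$,
$$(K-2)\ell\le(K-1)(\ell-\ln12)-1\le P_0\le K\ell. \tag{7}$$

*Step length.* Put $X:=(J+4)(K+3)m\theta$ and $M:=\lfloor1/X\rfloor-2$. The upper bound on $m$ gives $X\le1/(3J)$, so
$$M\ge\frac{1-1/J}{X}. \tag{8}$$
The left-hand side of (6) equals $\delta(M+1)X/(1-m\theta)$. As $(M+1)X\le1-X<1-m\theta$, condition (6) holds.

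*Number of selectors.* We have $h\le1+\log_2(1/\theta)$. The gauges, the counters and rows (3) and (4) therefore use at most
$$m_0:=2|\mathcal Z|+2\lceil\log_2(1/\theta)\rceil+7$$
rows. For fixed $J$, (7) gives $m_0=O(\ln(\ell/\theta))$. Let $q$ be the largest integer with $q\le m-m_0$ and $q\equiv2\pmod4$, and pad to exactly $m$ rows. The lower bound on $m$ gives
$$q\ge(1-1/J)\,m. \tag{9}$$
There are $q(P+1)+O(m+J)\le Cm\ell$ columns.

*Costs.* Let $x_0$ be the first stop. Put $E:=K\sum_ig_{i,0}$ and
$$D:=\frac{E}{\lfloor\rho\rfloor-1}\le\frac{3E}{\rho}.$$
First take $\tau=0$. When all selectors are at level $a$, the cost is $D+Er^a$. The end of the route is optimal, because each selector is at its cheapest level. Hence $c^Tx_0/c^Tx^*<1+E/D\le\rho$.

Let $x$ be the stop where all selectors are at level $P_0$. Since $r^K<1/2$,
$$c^Tx-c^Tx^*>\frac{Er^{P_0}}2\ge\epsilon Er^{P_0}+\frac{3\epsilon E}{\rho}\ge\epsilon\,c^Tx .$$
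Both strict inequalities persist for small $\tau>0$. So $x$ is not $\epsilon$-optimal, and neither is any earlier stop. By Proposition 1, the stopping test fails at all of them.

*Number of iterations.* By Proposition 3, reaching $x$ takes at least $P_0\,q\,M(J+1)$ iterations. By (7), (8) and (9), this number is at least
$$\frac\ell\theta\cdot\frac{K-2}{K+3}\cdot\frac{J+1}{J+4}\cdot\Big(1-\frac1J\Big)^2\ge\Big(1-\frac8J\Big)\frac\ell\theta .$$

*Encoding length.* Since $\ln(1/\theta)\le m$, all data other than $\tau$ and $\sigma$ have polynomial length. By Cramer's rule, so do the coordinates, reduced costs and weights at every vertex. Every margin that $\tau$ must preserve is therefore at least $2^{-\mathrm{poly}(m,\ell)}$; for the test of $\epsilon$-optimality, use $r^K\le1/e$. Thus $\tau$, and then $\sigma$, can be chosen of polynomial length. $\square$

**Corollary 1** *Let $\epsilon\to0$, with $\rho\ge2$ fixed or, more generally, with $\epsilon\ln\ln\rho\to0$. The worst-case number of iterations of the algorithm of Emine et al. is*
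$$(1+o(1))\,\epsilon^{-1}\ln(\rho/\epsilon).$$
*For fixed $\rho$, any fixed fraction less than $1$ of this number is attained with $O(\ln(1/\epsilon))$ rows, $O(\ln^2(1/\epsilon))$ columns and encoding length polynomial in $\ln(1/\epsilon)$.*

**Proof.** Apply Propositions 1 and 4 with $\theta=\epsilon$ and $m=\lceil C\ln(\ell/\epsilon)\rceil$. For each fixed $J$, the hypotheses eventually hold, because $\ell\to\infty$ and $\epsilon\ln(\ell/\epsilon)\to0$. $\square$

For fixed $\rho$, these runs have $2^{\Omega(m)}$ iterations. In particular, no bound polynomial in the encoding length and $\ln(1/\epsilon)$ holds for $\theta=\epsilon$.

The cause is the link between the threshold and the accuracy. With $\theta=1/(2m)$, Proposition 1 gives an $\epsilon$-optimal solution within $\lceil2m\ell\rceil$ iterations. In that case, however, $\mu\ge\Delta$ and $\mathcal S=\emptyset$, so the complementary problem keeps all $m$ rows.

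## 6 Numerical example

Proposition 4 concerns the weights of Emine et al. The following example shows that, for their partition, the one-step factor $1-\epsilon^2$ cannot be improved to leading order by any other weights.

Let $N\ge2$ be even and put $m:=N+3$. Take $\theta=\epsilon<1/(m(m+1))$, and set $\delta:=(m+1)\epsilon$ and $\epsilon':=(1+1/N)\epsilon$. Consider
$$\begin{aligned}
\min\ &\sum_{j=1}^N\big((1-\epsilon')x_j+s_j\big)\\
&x_j+s_j=1\quad(1\le j\le N),\\
&f^\pm=\delta\pm\sum_j(-1)^jx_j,
\end{aligned}$$
with nonnegative variables and with row (4) for a sufficiently small $\sigma$.

Start from $x_1=\dots=x_N=0$. The cost is $N$ and the optimal value is $(1-\epsilon')N$, so this solution is not $\epsilon$-optimal. Here $\Delta=\Lambda=1$ and $\mu=m\epsilon/(1-m\epsilon)<\delta$. Thus $\omega$ is the only small variable.

Now use arbitrary positive weights $\lambda$ and $\gamma$. After elimination of $u$, the complementary problem has two rows. An improving solution has $w_\omega>0$, so a basic optimal solution increases exactly one $x_j$. The step ends at the vertex where $x_j=\delta$ and one of $f^\pm$ vanishes. The relative decrease of the cost is
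$$\frac{\epsilon'\delta}{N}=\epsilon^2\,\frac{(N+1)(N+4)}{N^2}.$$

**Table 1: Relative decrease in one iteration, for any positive weights**

| $m$ | $\epsilon$ | Guarantee of Emine et al. | Decrease obtained |
|---|---|---|---|
| 13 | $10^{-3}$ | $\epsilon^2$ | $1.54\,\epsilon^2$ |
| 103 | $10^{-5}$ | $\epsilon^2$ | $1.0504\,\epsilon^2$ |
| 1003 | $10^{-7}$ | $\epsilon^2$ | $1.005004\,\epsilon^2$ |

## 7 Summary of results and future research

The one-step guarantee of Emine et al. is asymptotically best possible for their partition. The iteration bound obtained by repeating it is not: for fixed $\rho\geq 2$, the worst case is $(1+o(1))\epsilon^{-1}\ln(\rho/\epsilon)$. For a general threshold parameter, it is asymptotic to $\ell/\theta$ when $\ell\to\infty$ and $\ln(\ell/\theta)\ll m\ll1/\theta$.

Our construction does not cover a fixed number of rows, where the gauges and counters are no longer negligible. Nor does it cover values of $m\theta$ close to $1$, where every positive variable is small. It would also be useful to know whether other easily computed weights can shorten a complete run, although they cannot improve the guarantee for a single iteration.
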